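# Sharp bounds on the overestimation of variance for domain means subject to order constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When survey domain means are estimated under a partial ordering, the constrained estimator pools domains. Its variance is then estimated by linearization, as if the observed pooling had been fixed in advance. Simulations have shown that this overestimates the variance, and we determine by how much it can do so. In large samples, for all means that respect the ordering, the expected variance estimate, totalled over domains, is between $1$ and $19\sqrt{\kappa\omega}$ times the true total variance. Here $\omega$ is the width of the ordering, and $\kappa$ measures how unevenly the design treats the domains. The order $\sqrt{\kappa\omega}$ is attained for every ordering with a least and a greatest domain. Thus, for a given $\kappa$, the overestimation is bounded under monotone constraints, whatever the number of domains, but unbounded under double monotone constraints. For isotonic regression, the result reverses the inequality of Meyer and Woodroofe between risk and degrees of freedom.

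## 1 Introduction

Order constraints allow small survey domains to borrow strength from their neighbors without a parametric model. Wu, Meyer and Opsomer (2016) developed this idea for monotone domain means, and Oliva, Meyer and Opsomer (2018) extended it to irreducible constraint matrices. Under a partial ordering, their estimator merges the domains into blocks selected by the sample and reports the Hájek mean of each block. The accompanying variance estimator is the usual one for a Hájek mean, applied to the selected block.

In the simulations of Oliva et al. (2018), this variance estimator was too large on average, under both monotone and double monotone constraints. Xu, Meyer and Opsomer (2021) later proposed an alternative that averages over the possible poolings. The size of the original effect does not seem to have been studied. An agency publishing hundreds of constrained estimates would want to know whether the reported variances can exceed the true ones by an arbitrarily large factor, and whether that depends on the ordering imposed.

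The direction of the effect follows from classical results. In a Gaussian model, the linearization variance is the right-hand side of the Poincaré inequality. With independent errors of equal variance $\sigma^2$, its total over domains is $\sigma^2$ times the number of blocks. Meyer and Woodroofe (2000) proved that the expectation of this total bounds the risk from above. Our question asks for the reverse inequalities. These do not hold in general, because the Poincaré inequality can be arbitrarily far from tight, a phenomenon known as superconcentration (Chatterjee, 2014b).

Much is known about the risk itself. Chatterjee (2014a) characterized it for every convex constraint through a localized Gaussian width. For a simple ordering with equal variances, Zhang (2002) gave risk bounds, and Shang (2026) determined the risk up to absolute constants at every monotone mean. Han et al. (2019) showed how antichains govern the risk on lattices. The bias and the variance have been studied separately by Dai et al. (2020) and Kur, Putterman and Rakhlin (2023), and the largest possible number of blocks for binary data by Rossellini et al. (2026). For smooth, strictly increasing means, the degrees of freedom and the risk can be compared asymptotically (Meyer and Woodroofe, 2000; Groeneboom, 2011). To our knowledge, no earlier result bounds the degrees of freedom by a constant multiple of the variance at every monotone mean, even for a simple ordering with equal weights.

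We prove such a bound for all partial orderings, all domain sizes and all nonsingular design covariances. We also show that its dependence on the width and on the design cannot be improved.

Section 2 describes the variance estimator and its large-sample form. Section 3 gives the assumptions and the upper bound. Section 4 exhibits populations for which the overestimation is severe, and Section 5 lists what remains open. All lemmas and proofs are in the Appendix.

## 2 Variance estimator for constrained domain means

### 2.1 Notation and preliminaries

Let $\preceq$ be a partial ordering of the domains $1,\dots,D$, and let
$$\Omega=\{\theta\in\mathbb R^D:\theta_i\le\theta_j\text{ whenever }i\preceq j\}.$$
An *antichain* is a set of mutually incomparable domains. The *width* $\omega$ is the largest size of an antichain contained in one connected component of the ordering. An *upper set* is a set $H$ whose indicator $1_H$ lies in $\Omega$.

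Given positive weights $w_1,\dots,w_D$, put $W=\operatorname{diag}(w_1,\dots,w_D)$ and
$$\langle u,v\rangle=\sum_dw_du_dv_d,\qquad \|u\|^2=\langle u,u\rangle,\qquad w(B)=\sum_{d\in B}w_d .$$
Let $\hat\theta=\hat\theta(y)$ be the projection of $y$ onto $\Omega$ in this norm. Its level sets are called *blocks*, and $B(d)$ is the block containing $d$. Real functions act on vectors coordinatewise.

We use the following standard facts (Robertson, Wright and Dykstra, 1988, Chapter 1). The value of $\hat\theta$ on a block $B$ is $\operatorname{Av}_B(y)=\sum_{d\in B}w_dy_d/w(B)$. The projection is nonexpansive in $y$ and jointly continuous in $(y,w)$. Finally,
$$\langle y-\hat\theta,\theta\rangle\le0\ \text{ for all }\theta\in\Omega,\qquad \langle y-\hat\theta,g(\hat\theta)\rangle=0\ \text{ for all }g:\mathbb R\to\mathbb R. \tag{1}$$

Call $(y,w)$ *generic* if distinct nonempty sets $B$ have distinct averages $\operatorname{Av}_B(y)$. This is an open condition, and for each $w$ it holds for almost every $y$. By continuity, the blocks are constant near a generic point. There, $\hat\theta$ is the orthogonal projection onto the vectors that are constant on blocks.

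### 2.2 The estimator and its large-sample form

For a sample $s$ of size $n$, let $\tilde y_s$ be the vector of Hájek estimators of the population domain means $\bar y_U$. Let $\hat N_d$ be the estimated domain sizes, with sum $\hat N$. The constrained estimator $\tilde\theta_s$ of Oliva et al. (2018) is the projection of $\tilde y_s$ onto $\Omega$ with weights $\hat N_d/\hat N$.

Their variance estimator treats a sample-selected set $J$ of constraints as equalities. These equalities pool domain $d$ into a set $B$, and $\tilde\theta_{s_d}$ is the Hájek mean of that set. Then $\hat V(\tilde\theta_{s_d,J})=\hat V_B$, the linearization variance estimator of this Hájek mean.

The large-sample counterpart is
$$Y=\mu+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma),\qquad \hat\theta=\hat\theta(Y), \tag{2}$$
with $\Sigma$ positive definite. For a fixed set $B$, put $v_B=\operatorname{var}\{\operatorname{Av}_B(Y)\}$. We compare
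$$\mathcal T=\sum_dw_d\operatorname{var}(\hat\theta_d),\qquad \mathcal R=\mathbb E\|\hat\theta-\mu\|^2,\qquad \mathcal V=\sum_dw_d\,\mathbb E\,v_{B(d)} .$$
These are the total variance, the weighted mean squared error (WMSE), and the expected total of the reported variances.

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $W^{1/2}\Sigma W^{1/2}$, and put $\kappa=\Lambda/\lambda$. Under simple random sampling, $\kappa$ is the ratio of the largest to the smallest within-domain variance. If $\kappa=1$, then $\mathcal V$ is $\lambda$ times the expected number of blocks. Multiplying all weights by a constant changes neither $\kappa$ nor the ratios of $\mathcal T$, $\mathcal R$ and $\mathcal V$, so we do not normalize the weights.

### 2.3 Some orderings of interest

- **Monotone.** Here $\omega=1$. The same holds for a cross-classification constrained in only one of its variables.
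- **Double monotone.** For a $D_1\times D_2$ table, $\omega=\min(D_1,D_2)$.
- **Tree ordering.** One domain lies below all the others, and $\omega=D-1$.

## 3 Properties of the variance estimator

### 3.1 Assumptions

The following conditions, on a sequence of populations and designs with $n\to\infty$, are used only to pass from the survey to model (2).

- **A1.** The ordering is fixed, and $\hat N_d/\hat N\to w_d>0$ in probability.
- **A2.** $\sqrt n(\tilde y_s-\bar y_U)\to\mathcal N(0,\Sigma)$ in distribution, and $n\|\tilde y_s-\bar y_U\|^2$ is uniformly integrable.
- **A3.** There are scalars $c_n$ such that $\sqrt n(\bar y_U-c_n\mathbf 1)\to\mu\in\mathbb R^D$.
- **A4.** For every nonempty set $B$ of domains, $\mathbb E|n\hat V_B-v_B|\to0$.

A2 and A4 are the usual central limit and variance consistency conditions, strengthened so that expectations converge. A3 makes the differences between domain means comparable to their standard errors, which is the regime in which the pooling stays random.

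### 3.2 Main results

**Theorem 1.** *Under A1–A4, for every $d$,*
$$n\operatorname{var}(\tilde\theta_{s_d})\to\operatorname{var}(\hat\theta_d),\qquad n\,\mathbb E(\tilde\theta_{s_d}-\bar y_{U_d})^2\to\mathbb E(\hat\theta_d-\mu_d)^2,\qquad n\,\mathbb E\hat V(\tilde\theta_{s_d,J})\to\mathbb E\,v_{B(d)} .$$

All remaining statements are non-asymptotic results about model (2). The next theorem is our main result. Its last part allows the means to violate the ordering, as finite population means often do slightly.

**Theorem 2.** *Consider any partial ordering, any positive weights and any positive definite $\Sigma$.*

*(i) For every $\mu\in\mathbb R^D$,*
$$\mathcal T\le\mathcal V\le2\sqrt{\mathcal R\mathcal T}+10\sqrt{\kappa\omega}\;\mathcal T .$$

*(ii) If $\mu\in\Omega$, then*
$$\mathcal T\le\mathcal R\le\mathcal V\le19\sqrt{\kappa\omega}\;\mathcal T\qquad\text{and}\qquad\mathcal V\le12\sqrt{\kappa\omega}\;\mathcal R .$$

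*(iii) If $\Delta=\min_{\theta\in\Omega}\|\mu-\theta\|$, then $\mathcal V\le24\sqrt{\kappa\omega}\,\mathcal T+4\Delta\sqrt{\mathcal T}$.*

The lower bounds on $\mathcal V$ are the classical ones, and the upper bounds are new. The Cauchy–Schwarz inequality alone gives $\mathcal V\le\sqrt{\kappa D}\,\mathcal T$ (see Lemma 1), so the content of the theorem is that $D$ can be replaced by $\omega$.

For ordinary isotonic regression with unit error variance, part (ii) says that the total variance, the risk and the expected number of blocks agree within a factor of $19$. This holds at every monotone mean and every sample size. In particular, the total squared bias is at most $18$ times the total variance.

The proof rests on rounding. We show that $\hat\theta$ can be rounded to a deterministic set of $O(\mathcal T/\lambda)$ values, with mean squared error $O(\mathcal T)$. The rounding error is constant on blocks, so it is orthogonal to the residuals. The rounded fit is described by a few upper sets, and their correlation with the noise is controlled by the width.

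Piecewise constant approximations of the *mean* are familiar from oracle inequalities (Chatterjee, Guntuboyina and Sen, 2015; Bellec, 2018). Here we approximate the *estimator*, and the number of values needed is bounded by its own variance.

Oliva et al. (2018) also observed that the WMSE fell when monotonicity in a second variable was added. For general convex sets, a further true constraint can raise the risk (Al-Ghattas, 2026). Theorem 2 limits such a loss.

**Corollary 1.** *Let $K\subseteq\Omega$ be a closed convex set containing $\mu$. The projection of $Y$ onto $K$ has WMSE at most $38\sqrt{\kappa\omega}\,\mathcal T$.*

When $\Omega$ imposes monotonicity in a single variable, this factor depends only on $\kappa$, whatever constraints are added.

## 4 Performance in unfavorable populations

### 4.1 Unequal domain sizes

A domain is *extremal* if it is minimal or maximal in the ordering.

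**Theorem 3.** *Suppose the ordering is connected, has $e$ extremal domains, and contains an antichain of $r\ge1$ non-extremal domains. For every $\kappa\ge1$ there are weights, a diagonal $\Sigma$ with this value of $\kappa$, and $\mu\in\Omega$, such that*
$$\mathcal V\ge\tfrac13\sqrt{\kappa r/e}\;\mathcal R .$$
*Consequently, for every ordering of $D\ge3$ domains with a least and a greatest domain,*
$$\tfrac15\sqrt{\kappa\omega}\le\sup\frac{\mathcal V}{\mathcal R}\le\sup\frac{\mathcal V}{\mathcal T}\le19\sqrt{\kappa\omega},$$
*where the suprema are over $\mu\in\Omega$ and all $(W,\Sigma)$ with the given $\kappa$.*

For a double monotone table, the worst overestimation factor therefore has exact order $\sqrt{\kappa\min(D_1,D_2)}$.

In the construction, the extremal domains are large, and they confine each domain of the antichain to a short interval $[-\delta,\delta]$. Take $\kappa=1$. Such a domain has variance at most about $\delta^2$. With probability of order $\delta$, however, it is left unpooled and reports its full direct variance.

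The same example, with three monotone domains, gives the middle domain a ratio of order $1/\delta$. So no bound like Theorem 2 can hold for individual domains.

The divisor $e$ cannot be omitted in general. For the tree ordering, (1) gives $\hat\theta_d\ge Y_d$ at each of the $D-1$ maximal domains, so $\mathcal R\ge\lambda(D-1)/2$ for $\mu\in\Omega$. Lemma 1(ii) then yields $\mathcal V\le2\sqrt\kappa\,\mathcal R$.

### 4.2 Equal domain sizes

The contrast between one and two monotone variables does not require unequal sizes.

**Theorem 4.** *Let $W=\Sigma=I$, and let $\rho_D$ be the supremum of $\mathcal V/\mathcal R$ over $\beta>0$ for the means below.*

*(i) For the monotone ordering with $\mu_d=\beta d$, we have $\rho_D\le12$ and $\liminf_{D\to\infty}\rho_D\ge2$.*

*(ii) For the double monotone ordering of a $p\times p$ table with $\mu_{ij}=\beta(i+j)$, we have $\rho_D\ge c\log D/\log\log D$ for all large $D=p^2$, where $c>0$ is an absolute constant.*

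The value $2$ in part (i) is the one indicated by the asymptotics for smooth means (Meyer and Woodroofe, 2000; Groeneboom, 2011). We include it because one short argument proves both parts.

## 5 Conclusions

In large samples, the variance estimator based on the observed pooling is conservative, and its total exceeds the true total variance by a factor of order at most $\sqrt{\kappa\omega}$. This is the exact worst-case order for every ordering with a least and a greatest domain. The bound concerns expectations and weighted totals. It says nothing about the coverage of individual confidence intervals.

Our numerical constants are not optimal, and for small tables the elementary bound $\sqrt{\kappa D}$ is better. For monotone constraints with $\kappa=1$, we have shown that the supremum of $\mathcal V/\mathcal R$ over all $D$, weights and monotone means lies between $2$ and $12$. We conjecture that it equals $2$, but have no proof. The exact order for orderings with many extremal domains is also not determined here, and neither is the behavior of replication-based variance estimators.

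## A Appendix

We prove four lemmas and then the theorems. For a random vector $X$ with an independent copy $X'$, write
$$\tau(X)=\mathbb E\|X-\mathbb EX\|^2=\tfrac12\mathbb E\|X-X'\|^2 .$$
Thus $\mathcal T=\tau(\hat\theta)$. The matrices $\Lambda W^{-1}-\Sigma$ and $\lambda^{-1}W-\Sigma^{-1}$ are positive semidefinite. The first lemma collects known arguments; parts (ii) and (iv) follow Meyer and Woodroofe (2000).

**Lemma 1.** *In model (2):*

*(i) $\operatorname{var}(\hat\theta_d)\le\mathbb E\,v_{B(d)}$ for every $d$.*

*(ii) $\mathcal V=\mathbb E\langle\varepsilon,\hat\theta\rangle\le\sqrt{\Lambda D\mathcal T}$.*

*(iii) $\mathcal T\ge\lambda$.*

*(iv) $\mathcal V-\mathcal R=\langle\mu,\mathbb E\hat\theta-\mu\rangle$ and $\sqrt{\mathcal R}\le\sqrt{\mathcal V}+\Delta$.*

*Proof.* The map $\hat\theta$ is Lipschitz, and almost everywhere $\partial\hat\theta_d/\partial y_j=w_j1\{j\in B(d)\}/w(B(d))$. Hence $\nabla\hat\theta_d^\top\Sigma\nabla\hat\theta_d=v_{B(d)}$, and (i) is the Gaussian Poincaré inequality.

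Gaussian integration by parts gives, with $B$ running over the blocks,
$$\mathbb E\langle\varepsilon,\hat\theta\rangle=\mathbb E\sum_B\frac1{w(B)}\sum_{d,j\in B}w_dw_j\Sigma_{dj}=\mathbb E\sum_Bw(B)v_B=\mathcal V .$$
Centering $\hat\theta$ and using $\mathbb E\|\varepsilon\|^2\le\Lambda D$ completes (ii).

By (1), $\langle\mathbf 1,\hat\theta\rangle=\langle\mathbf 1,Y\rangle$. The variance of this variable is at least $\lambda\|\mathbf 1\|^2$ and at most $\mathcal T\|\mathbf 1\|^2$. This proves (iii).

By (ii) and (1),
$$\mathcal R-\mathcal V=\mathbb E\langle\hat\theta-\mu,\hat\theta-Y\rangle=\mathbb E\langle\mu,Y-\hat\theta\rangle=\langle\mu,\mu-\mathbb E\hat\theta\rangle .$$
If $\mu^*$ is the projection of $\mu$ onto $\Omega$, then (1) gives $\langle\mu^*,\mu-\mathbb E\hat\theta\rangle\le0$. So $\mathcal R-\mathcal V\le\langle\mu-\mu^*,\mu-\mathbb E\hat\theta\rangle\le\Delta\sqrt{\mathcal R}$, which implies (iv). ∎

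**Lemma 2.** *Suppose the ordering is connected. Every random upper set $H$, which may depend on $\varepsilon$, satisfies*
$$\mathbb E\langle\varepsilon,1_H\rangle\le\sqrt{6\Lambda\omega\,\tau(1_H)} .$$

*Proof.* Fix $b>0$ and a nonrandom upper set $H_0$. Define
$$M(x)=\max_{G}\big\{\langle x,1_G-1_{H_0}\rangle-b\,w(G\triangle H_0)\big\},$$
where $G$ runs over the upper sets. Let $\varepsilon^*\sim\mathcal N(0,\Lambda W^{-1})$. It can be realized as $\varepsilon$ plus an independent centered Gaussian vector. Since $M$ is convex, $\mathbb EM(\varepsilon)\le\mathbb EM(\varepsilon^*)$.

By the theorem of Dilworth (1950), the domains can be partitioned into $\omega$ chains. An upper set meets each chain in a final segment. The variables $w_d\varepsilon_d^*$ are independent with variances $\Lambda w_d$. Therefore the contribution of one chain to $M(\varepsilon^*)$ is stochastically at most
$$\sup_{t\in\mathbb R}\big\{\sqrt\Lambda\,\mathbb B(t)-b|t|\big\},$$
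where $\mathbb B$ is a two-sided Brownian motion. This supremum is the larger of two independent exponential variables with mean $\Lambda/(2b)$, so its mean is $3\Lambda/(4b)$. Since $\mathbb E\langle\varepsilon,1_{H_0}\rangle=0$, we obtain
$$\mathbb E\langle\varepsilon,1_H\rangle\le b\,\mathbb E\,w(H\triangle H_0)+\frac{3\Lambda\omega}{4b}.$$
Now average over $H_0$ with respect to the law of $H$. The first term becomes $2b\,\tau(1_H)$. Taking the infimum over $b$ finishes the proof. ∎

For a nonempty open interval $I$, let $c_I(x)$ be the point of its closure nearest to $x$. For $I\ne\mathbb R$, let $g_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$. Put
$$T_I=\tau\big(c_I(\hat\theta)\big),\qquad Q_I=\mathbb E\|g_I(\hat\theta)\|^2 .$$
The next lemma is the key step. It says that if the fit varies little within $I$, then little weight can be fitted deep inside $I$.

**Lemma 3.** *For every nonempty open interval $I\neq\mathbb R$,*
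$$\big(1-\sqrt{T_I/\lambda}\big)\,Q_I\le T_I .$$

*Proof.* Let $X=g_I(\hat\theta)$ and $u=\mathbb EX$. The function $g_I$ is 1-Lipschitz and $g_I=g_I\circ c_I$, so $\tau(X)\le T_I$. Hence
$$Q_I\le\|u\|^2+T_I . \tag{3}$$
We may assume $u\ne0$.

Let $P$ be the random orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto the span of the indicators of the blocks whose fitted value lies in $I$. The vector $X$ is constant on blocks and vanishes on all other blocks, so $PX=X$. Therefore
$$\|u\|^2=\mathbb E\langle u,X\rangle=\mathbb E\langle Pu,X\rangle\le\sqrt{Q_I\,\mathbb E\|Pu\|^2}. \tag{4}$$

The map $y\mapsto c_I(\hat\theta(y))$ is Lipschitz. Its Jacobian equals $P$ at every generic $y$ for which no average $\operatorname{Av}_B(y)$ is an endpoint of $I$, and hence almost everywhere. So $F(y)=\langle u,c_I(\hat\theta(y))\rangle$ has directional derivative $\partial_uF=\langle u,Pu\rangle=\|Pu\|^2$. Gaussian integration by parts gives
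$$\mathbb E\|Pu\|^2=\operatorname{cov}\big(F(Y),\,u^\top\Sigma^{-1}\varepsilon\big)\le\sqrt{\operatorname{var}F(Y)}\,\sqrt{u^\top\Sigma^{-1}u}\le\|u\|\sqrt{T_I}\cdot\frac{\|u\|}{\sqrt\lambda}.$$
Substituting this in the square of (4) yields $\|u\|^2\le Q_I\sqrt{T_I/\lambda}$. Together with (3), this proves the lemma. ∎

**Lemma 4.** *There are nonrandom points $-\infty=a_0<a_1<\dots<a_k<a_{k+1}=\infty$, with $k\ge1$, such that the intervals $I_j=(a_j,a_{j+1})$ satisfy*
$$T_{I_j}=\tfrac9{16}\lambda\ \ (0\le j<k),\qquad Q_{I_j}\le4T_{I_j}\ \ (0\le j\le k),\qquad\sum_{j=0}^kT_{I_j}\le\mathcal T .$$

*Proof.* For disjoint intervals $I_j$ and real $x,x'$, we have $\sum_j|c_{I_j}(x)-c_{I_j}(x')|\le|x-x'|$. Squaring, and using the formula for $\tau$ in terms of an independent copy, gives
$$\sum_jT_{I_j}\le\mathcal T . \tag{5}$$
The same formula and dominated convergence show that, for each $a\ge-\infty$, the function $b\mapsto T_{(a,b)}$ is continuous. It tends to $0$ as $b\downarrow a$ and to $T_{(a,\infty)}$ as $b\to\infty$.

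Start from $a_0=-\infty$. Given $a_j$, stop and set $k=j$ if $T_{(a_j,\infty)}\le9\lambda/16$. Otherwise choose a finite $a_{j+1}$ with $T_{(a_j,a_{j+1})}=9\lambda/16$. The procedure terminates by (5). It does not stop at $j=0$, because $T_{\mathbb R}=\mathcal T\ge\lambda$ by Lemma 1(iii). Every resulting interval has $\sqrt{T_{I_j}/\lambda}\le3/4$, so Lemma 3 gives $Q_{I_j}\le4T_{I_j}$. ∎

*Proof of Theorem 1.* Put $Y_n=\sqrt n(\tilde y_s-c_n\mathbf 1)$ and $\hat w=(\hat N_d/\hat N)_{d\le D}$. By A1–A3, $(Y_n,\hat w)\to(Y,w)$ in distribution.

The vector $\sqrt n(\tilde\theta_s-c_n\mathbf 1)$ is the projection of $Y_n$ onto $\Omega$ with weights $\hat w$. By continuity, it converges in distribution to $\hat\theta(Y)$. Its coordinates are bounded in absolute value by $\max_j|Y_{n,j}|$, whose square is uniformly integrable. This gives the first two limits.

Let $B_n(d)$ be the set into which $J$ pools $d$. The fitted value at $d$ is the average over $B_n(d)$. So $B_n(d)$ is the block of $d$ whenever $(Y_n,\hat w)$ is generic. The generic set is open, the blocks are locally constant on it, and it contains $(Y,w)$ almost surely. Hence $P\{B_n(d)=B\}\to P\{B(d)=B\}$ for every $B$. By A4,
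$$n\,\mathbb E\hat V(\tilde\theta_{s_d,J})=\sum_B\mathbb E\big[n\hat V_B\,1\{B_n(d)=B\}\big]\to\sum_Bv_B\,P\{B(d)=B\}.\qquad∎$$

*Proof of Theorem 2.* The inequality $\mathcal T\le\mathcal V$ follows from Lemma 1(i).

The fit is computed separately on each connected component, and $\mathcal T$, $\mathcal R$ and $\mathcal V$ are sums over components. Passing to a principal submatrix of $W^{1/2}\Sigma W^{1/2}$ does not increase $\kappa$. By the Cauchy–Schwarz inequality, it is therefore enough to prove the upper bound in (i) for a connected ordering.

Take the points of Lemma 4. Let $\psi(x)$ be the point of $\{a_1,\dots,a_k\}$ nearest to $x$, with ties resolved downward. By Lemma 1(ii),
$$\mathcal V=\mathbb E\langle\varepsilon,\hat\theta-\psi(\hat\theta)\rangle+\mathbb E\langle\varepsilon,\psi(\hat\theta)\rangle . \tag{6}$$

*First term.* We have $|x-\psi(x)|^2=\sum_jg_{I_j}(x)^2$. Hence
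$$\mathbb E\|\hat\theta-\psi(\hat\theta)\|^2=\sum_jQ_{I_j}\le4\mathcal T .$$
Write $\varepsilon=(Y-\hat\theta)+(\hat\theta-\mu)$ and apply the equality in (1) with $g(x)=x-\psi(x)$. This gives
$$\mathbb E\langle\varepsilon,\hat\theta-\psi(\hat\theta)\rangle=\mathbb E\langle\hat\theta-\mu,\hat\theta-\psi(\hat\theta)\rangle\le2\sqrt{\mathcal R\mathcal T}. \tag{7}$$

*Second term.* For $1\le j<k$, let $h_j=a_{j+1}-a_j$ and $H_j=\{d:\hat\theta_d>a_j+h_j/2\}$. Each $H_j$ is an upper set, and
$$\psi(\hat\theta)=a_1\mathbf 1+\sum_{j=1}^{k-1}h_j1_{H_j}.$$
Coordinatewise, $|a_j\mathbf 1+h_j1_{H_j}-c_{I_j}(\hat\theta)|=g_{I_j}(\hat\theta)$. The triangle inequality for $\sqrt\tau$ and Lemma 4 now give
$$h_j\sqrt{\tau(1_{H_j})}\le\sqrt{T_{I_j}}+\sqrt{Q_{I_j}}\le3\sqrt{T_{I_j}}=\frac{4T_{I_j}}{\sqrt\lambda},$$
where the last step uses $T_{I_j}=9\lambda/16$. By Lemma 2,
$$\mathbb E\langle\varepsilon,\psi(\hat\theta)\rangle\le\sqrt{6\Lambda\omega}\sum_{j=1}^{k-1}\frac{4T_{I_j}}{\sqrt\lambda}\le4\sqrt6\,\sqrt{\kappa\omega}\;\mathcal T . \tag{8}$$
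Since $4\sqrt6<10$, combining (6)–(8) proves (i).

For (ii), $\mathcal T\le\mathcal R$ always holds, and $\mathcal R\le\mathcal V$ follows from Lemma 1(iv) with $\Delta=0$. Then (i) gives $\mathcal V\le12\sqrt{\kappa\omega}\,\mathcal R$. It also shows that $\rho=\mathcal V/\mathcal T$ satisfies $\rho\le2\sqrt\rho+10\sqrt{\kappa\omega}$. If $\rho>19\sqrt{\kappa\omega}$, the right side would be less than $(2/\sqrt{19}+10/19)\rho<\rho$, a contradiction.

For (iii), Lemma 1(iv) gives
$$2\sqrt{\mathcal R\mathcal T}\le2\sqrt{\mathcal V\mathcal T}+2\Delta\sqrt{\mathcal T}\le\tfrac12\mathcal V+2\mathcal T+2\Delta\sqrt{\mathcal T}.$$
Substitute this in (i) and rearrange. ∎

*Proof of Corollary 1.* For a closed convex set $K$ containing $\mu$, let
$$\Gamma(K)=\mathbb E\max_{\theta\in K}\big\{2\langle\varepsilon,\theta-\mu\rangle-\|\theta-\mu\|^2\big\}. \tag{9}$$
The expression in braces equals $\|\varepsilon\|^2-\|Y-\theta\|^2$, so it is maximized at the projection $\hat\theta_K$ of $Y$ onto $K$. In particular, $\Gamma(\Omega)=2\mathcal V-\mathcal R$. Since $\mu\in K$, we have $\langle\varepsilon,\hat\theta_K-\mu\rangle\ge\|\hat\theta_K-\mu\|^2$. Thus
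$$\mathbb E\|\hat\theta_K-\mu\|^2\le\Gamma(K)\le\Gamma(\Omega)\le2\mathcal V,$$
and Theorem 2(ii) applies. ∎

*Proof of Theorem 3.* Let $\mathcal E$ be the set of extremal domains and $S$ the antichain. By connectedness, no domain is both minimal and maximal. Fix $\delta>0$ and $M>1$, and choose the population as follows.

- Set $\mu_d=-\delta$ at minimal domains, $\mu_d=\delta$ at maximal domains, and $\mu_d=0$ elsewhere. Then $\mu\in\Omega$.
- Set $w_d=M$ on $\mathcal E$, $w_d=1$ on $S$, and $w_d=1/M$ elsewhere.
- Let $Z=W^{1/2}\varepsilon$ have independent coordinates, with variance $\kappa$ on $S$ and $1$ elsewhere.

The law of $Z$ does not depend on $M$. The vector $\hat\phi_M=W^{1/2}(\hat\theta-\mu)$ is the Euclidean projection of $Z$ onto $K_M=W^{1/2}(\Omega-\mu)$. Since $0\in K_M$, its Euclidean length is at most that of $Z$. Define
$$K_\infty=\{\phi:\ |\phi_d|\le\delta\text{ for }d\in S,\ \ \phi_d=0\text{ for }d\notin S\cup\mathcal E\}.$$

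First, every limit of points of $K_M$, as $M\to\infty$, lies in $K_\infty$. Indeed, the corresponding vectors $\theta\in\Omega$ tend to $\pm\delta$ on $\mathcal E$, and every other coordinate lies between those of a minimal and a maximal domain.

Conversely, every $\phi\in K_\infty$ is such a limit. Put $\theta_d=\mu_d+\phi_d/\sqrt M$ on $\mathcal E$. Let $\ell$ be the largest of these values over minimal domains, and $\ell'$ the smallest over maximal domains. For large $M$ we have $\ell<\ell'$. On $S$, let $\theta_d$ be the point of $[\ell,\ell']$ nearest to $\phi_d$. At each remaining domain, put $\theta_d=\ell$ if $d$ lies below some member of $S$, and $\theta_d=\ell'$ otherwise. Then $\theta\in\Omega$ and $W^{1/2}(\theta-\mu)\to\phi$.

It follows that every limit point of $\hat\phi_M$ lies in $K_\infty$ and is at least as close to $Z$ as any point of $K_\infty$. So $\hat\phi_M$ converges to the projection of $Z$ onto $K_\infty$. This projection leaves the coordinates in $\mathcal E$ unchanged and truncates those in $S$ at $\pm\delta$. Let $\xi\sim\mathcal N(0,1)$ and $z=\delta/\sqrt\kappa$. Dominated convergence, Lemma 1(ii) and integration by parts give
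$$\lim_{M\to\infty}\mathcal R\le e+r\delta^2,\qquad\lim_{M\to\infty}\mathcal V=e+r\kappa\,P(|\xi|<z).$$

Take $\delta=\sqrt{e/r}$. If $z>1$, then $\kappa r/e<1$, and the claim follows from $\mathcal V\ge\mathcal R$. If $z\le1$, concavity gives $P(|\xi|<z)\ge0.68z$. Then $\lim\mathcal V/\mathcal R\ge0.34\sqrt{\kappa r/e}$, and the claim holds for large $M$.

An ordering of $D\ge3$ domains with a least and a greatest domain has $e=2$ and admits $r=\omega$. Since $3\sqrt2<5$, the last assertion follows from this bound and Theorem 2(ii). ∎

*Proof of Theorem 4.* The bound $\rho_D\le12$ in (i) is Theorem 2(ii). In both cases write $\mu=\beta m$, where $m_d=d$ or $m_{ij}=i+j$. Let $G(\beta)=\Gamma(\Omega)$, as in (9). By (1), $\|Y-\hat\theta\|^2=\|Y\|^2-\|\hat\theta\|^2$, so
$$G(\beta)=2\mathcal V-\mathcal R=\mathbb E\|\hat\theta(\beta m+\varepsilon)\|^2-\beta^2\|m\|^2 .$$
The function $y\mapsto\|\hat\theta(y)\|^2$ has gradient $2\hat\theta(y)$. By Lemma 1(iv),
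$$\beta G'(\beta)=2\langle\mu,\mathbb E\hat\theta-\mu\rangle=2(\mathcal V-\mathcal R).$$
Consequently,
$$\frac{\beta G'(\beta)}{G(\beta)}=1-\frac1{2\mathcal V/\mathcal R-1}\le\alpha,\qquad\text{where }\alpha=1-\frac1{2\rho_D-1}\in[0,1).$$
Integrating from $\beta_0=1/\|m\|$ to $1$ gives $G(1)\le\|m\|^\alpha G(\beta_0)$.

The vector $m+\frac12\operatorname{sign}(\varepsilon)$ lies in $\Omega$. Using it in (9) shows that $G(1)\ge D(\sqrt{2/\pi}-1/4)\ge D/2$. Let $\mathcal R_0=\mathbb E\|\hat\theta(\varepsilon)\|^2$ be the risk at $\mu=0$. Nonexpansiveness gives $G(\beta_0)\le2+2\mathcal R_0$. Hence
$$D\le4(1+\mathcal R_0)\,\|m\|^\alpha . \tag{10}$$

For the monotone ordering, $\|m\|\le D^{3/2}$ and $\mathcal R_0=\sum_{j\le D}1/j$ (see Bellec, 2018). Then (10) gives $\liminf\alpha\ge2/3$, which means $\liminf\rho_D\ge2$.

For the square table, $\|m\|\le2D$. Chatterjee, Guntuboyina and Sen (2018) proved that $\mathcal R_0\le C\log^8D$ for an absolute constant $C$. So (10) gives $(2D)^{1-\alpha}\le8(1+C\log^8D)$. Therefore
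$$\frac1{2\rho_D-1}=1-\alpha=O\!\left(\frac{\log\log D}{\log D}\right),$$
which proves (ii). ∎
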